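# Multiplayer Information Asymmetric Bandits with Cancelling Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the information asymmetric Lipschitz bandit of Chang and Karthik, each of $M$ players controls $d$ coordinates of a joint arm, and the players' rewards are either identical or independent. Neither case allows a regret exponent below $\frac{Md+1}{Md+2}$. We ask whether another correlation can lower the exponent when no player sees the actions or rewards of the others. For Gaussian noise, this happens exactly when some affine combination of the rewards is noiseless, even though nobody observes that combination. The regret is then $\tilde O(T^{Md/(Md+1)})$, which is tight for symmetric zero-sum noise when $d=1$. With $K$ arms per player, the usual rate $\sqrt{K^MT}$ becomes $K^M+\sqrt{K^{M-1}T}$ under symmetric zero-sum noise. It becomes $K^M+\sqrt{KT}$ when the players feel one common shock with distinct sensitivities. Both rates are tight up to logarithms. The proofs use the unknown reward function as a nonlocal box, with which the players compute on data that none of them can read.

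## 1 Introduction

A bandit learner repeatedly picks an arm and sees a noisy sample of its mean. In a Lipschitz bandit the arms form a cube and nearby arms have nearby means. In dimension $D$ the minimax regret has order $T^{\frac{D+1}{D+2}}$, up to logarithms [13, 14].

Chang and Karthik [6] divide the coordinates among $M$ players who cannot communicate, so that $D=Md$. Actions are hidden in two of their settings. All players receive the same reward in Problem A, and they receive independent rewards in Problem C. These are two choices for the covariance of the noise, and we ask what the other choices do.

One might expect them to do nothing. A player sees only its own rewards, and their distribution at a given joint arm does not depend on the correlation. Suppose two players receive $\mu+Z$ and $\mu-Z$. They could remove the noise by comparing rewards, but they can only signal through those same noisy rewards. When the means differ by $\epsilon$, sending one bit takes about $\epsilon^{-2}$ rounds, which is as long as estimating a mean alone.

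**Our contribution.** We show that correlation nevertheless changes the rate. Let $k$ be the size of the largest group of players that could not remove the noise by pooling its rewards. We prove the following minimax rates, up to logarithmic factors. The finite-armed rates are capped at $T$.

| Noise | Regret, $K$ arms each | Lipschitz simple regret | Lipschitz regret |
|---|---|---|---|
| $k=M$ (includes A and C) | $\sqrt{K^MT}$ | $T^{-1/(Md+2)}$ | $T^{\frac{Md+1}{Md+2}}$ |
| $k=M-1$ | $K^M+\sqrt{K^{M-1}T}$ | $T^{-1/\max\{Md,\,(M-1)d+2\}}$ | at most $T^{\frac{Md}{Md+1}}$, tight if $d=1$ |
| $k=1$ | $K^M+\sqrt{KT}$ | $T^{-1/\max\{Md,\,d+2\}}$ | at most $T^{\frac{Md}{Md+1}}$ |

The first row is the baseline, and the other two are the main results. The upper bounds in the second row hold for every $k<M$. This determines exactly which covariances beat the exponent $\frac{Md+1}{Md+2}$. For two or three players, the rows cover every covariance with positive diagonal. The last row includes arbitrarily small perturbations of Problem A.

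### 1.1 Related Works

**Lipschitz bandits.** Uniform discretization is analyzed in [13] and zooming in [14]. Our lower bounds use the bump instances of these works. One step of our algorithm is phased elimination for misspecified linear bandits [15].

**Multiplayer works.** The finite-armed asymmetric problems were studied in [5, 7]. For Lipschitz rewards, [6] gives the exponent $\frac{Md+1}{Md+2}$ for Problem A and a larger one for Problem C. Parada, Zhao and Chang [18] state the exponent $\frac{Md+1}{Md+2}$ for both, for smooth rewards with an unknown Lipschitz constant. Arm identification is treated in [23]. All of these works take the rewards to be identical or independent. Signalling through rewards comes from the literature on collisions [3, 17, 20].

**Nonlocal boxes and feedback channels.** A Popescu–Rohrlich box [19] gives two parties additive shares of the product of their private bits. Van Dam [22], and independently Cleve, observed that such boxes compute any function in shared form. Multiparty and noisy versions appear in [2, 4], and our Lemma 7 is a real-valued version of this idea. Nonlocal resources have been studied as aids to wireless networks [24] and to multi-agent learning [10]. There the resource is supplied to the agents. Ours must be extracted from an unknown reward function, which may contain no usable box at all.

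The closest phenomenon we know is due to Gastpar, Lapidoth, Steinberg and Wigger [11]. They show that rank-one noise multiplies the high-power capacity of a broadcast channel with feedback. Lemma 11 adapts their successive noise cancellation. Their transmitter knows the messages and sees the outputs, whereas our model has no such party.

## 2 Preliminary

There are $M\ge2$ players. In round $t$ each picks a point of $[0,1]^d$, which gives a joint arm $\mathbf a_t$. The mean $\mu:[0,1]^{Md}\to[0,1]$ is $L$-Lipschitz in the sup norm. Player $i$ observes only
$$X^i_t=\mu(\mathbf a_t)+Z^i_t .$$
The vectors $Z_t$ are i.i.d. $N(0,\Sigma)$, where $\Sigma$ is known and $0<\Sigma_{ii}\le1$. Before play, the team may agree on a strategy and on a random string, as in [18]. All random choices below are read from that string.

The gap of an arm is $\Delta_{\mathbf a}=\max\mu-\mu(\mathbf a)$. We study three minimax quantities.

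- $R_T$ is the minimax value of the regret $\mathbb E\sum_{t\le T}\Delta_{\mathbf a_t}$.
- $r_T$ is the minimax *simple regret*. After $T$ rounds each player names its own part of a joint arm, and the loss is the expected gap of that arm.
- $R^K_T$ is the minimax regret when each player has the arms $\mathbb Z_K=\{0,\dots,K-1\}$, with $K\geq 2$, and $\mu:\mathbb Z_K^M\to[0,1]$ is arbitrary.

**Definition 1.** A set $S$ of players *cancels* if there are real weights $(w_i)_{i\in S}$ with $\sum w_i=1$ and $\sum w_iZ_t^i=0$ almost surely. The *noise index* $k\in\{1,\dots,M\}$ is the largest size of a set that does not cancel.

**Problems A and C.** The noises are identical or independent, respectively. Both have $k=M$.

**Problem D (cancelling noise).** The whole team cancels, that is, $k<M$. For example, give all players unit variance and all pairs correlation $\rho$. Then $k=M$ for $\rho>-\frac1{M-1}$. At $\rho=-\frac1{M-1}$ the noises sum to zero and $k=M-1$. This symmetric zero-sum noise describes a deterministic team payoff that is split at random.

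**Problem E (common shock).** Here $Z^i_t=v_i\zeta_t$, where $\zeta_t\sim N(0,1)$ and the $v_i$ are distinct and nonzero. This is exactly the case $k=1$, because a pair cancels if and only if its noises are proportional and unequal.

**Conventions.** Constants may depend on $M,d,L,\Sigma$. Our algorithms take an accuracy $\epsilon\in(0,1]$ and a sufficiently large parameter $n\ge K/\epsilon$. The notation $\tilde O$ hides powers of $\log n$. In regret bounds, $n$ is polynomial in $K$ and $T$.

A number is *moderate* if its absolute value is at most a known fixed power of $n$. An error is *negligible* if it can be made at most $n^{-c}$, for any prescribed constant $c$, by keeping $O(\log n)$ digits whenever we round. *With high probability* means with failure probability at most $n^{-c}$. The exponents in the moderate bounds do not depend on $c$.

Each run relies on polynomially many high-probability events. One of them is that all rewards have absolute value at most $n$. By a union bound we may analyze a run in which none fails. In such a run all players agree on the schedule.

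## 3 Uniform Discretization

### 3.1 From Discrete Search to Lipschitz Regret

One *unit* of cost is $\epsilon^{-2}$ rounds and $\epsilon^{-1}$ regret. A *$\kappa$-search* is a strategy for the finite problem that does the following with probability at least $1-1/n$. It spends $\tilde O(K^M)$ arbitrary rounds plus $\tilde O(K^\kappa)$ units. It then stops, with all players knowing one common joint arm of gap at most $\epsilon$.

**Lemma 2.** If a $\kappa$-search exists for all $K$, $\epsilon$ and $n$, then
$$R_T^K=\tilde O\big(K^M+\sqrt{K^\kappa T}\big),\qquad R_T=\tilde O\big(T^{1-1/\max\{Md+1,\,\kappa d+2\}}\big),\qquad r_T=\tilde O\big(T^{-1/\max\{Md,\,\kappa d+2\}}\big).$$

*Proof.* Take $n\ge T$, run the search, and commit to its output. The regret is $\tilde O(K^M+K^\kappa/\epsilon)+\epsilon T+1$, even if the horizon interrupts the search. Taking $\epsilon=\min\{1,\sqrt{K^\kappa/T}\}$ gives the first bound.

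In the Lipschitz problem, a grid of $K=O(\epsilon^{-d})$ points per player loses at most $\epsilon$ per round. The regret is therefore $\tilde O(\epsilon^{-Md}+\epsilon^{-\kappa d-1}+\epsilon T)$, and balancing the terms gives the second bound. The search lasts $\tilde O(\epsilon^{-Md}+\epsilon^{-\kappa d-2})$ rounds. Choosing $\epsilon$ to make this at most $T$ gives the third. ∎

### 3.2 Speakers and Quiet Players

A *$q$-pair* consists of two joint arms that agree outside coordinate $q$. Each player needs to know only its own coordinates of them. The pair is a *channel of level $\delta$* if its two means differ by at least $3\delta/4$.

**Lemma 3.** Over a channel of known level $\delta\le1$, player $q$ can broadcast a bit in $\tilde O(\delta^{-2})$ rounds. In as many rounds, the team can *test* a $q$-pair at level $\delta$ and reach a common verdict. The test accepts if the means differ by at least $\delta$, and an accepted pair is a channel of level $\delta$. All of this holds with high probability.

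*Proof.* Use blocks of $O(\delta^{-2}\log n)$ pulls, so that every player's block average is within $\delta/16$ of the mean. To send a bit, the team plays the first arm for one block. In a second block, $q$ stays to send 0 and switches to send 1. A player decodes 1 if its two averages differ by at least $\delta/2$. A 1 is decoded correctly on a channel, and a 0 is decoded correctly on any pair.

To test a pair, play each arm for one block. Player $q$ sends 1 if its averages differ by at least $7\delta/8$, and 0 otherwise. ∎

A player who has been given a channel is a *speaker*, and the others are *quiet*. Let $S$ be the set of speakers and $Q$ the set of quiet players. Write a joint arm as $(x,y)$ with $x\in\mathbb Z_K^S$ and $y\in\mathbb Z_K^Q$. All players know a set $A\subseteq\mathbb Z_K^S$, and the *active* arms are $\mathcal A=A\times\mathbb Z_K^Q$.

Our three searches share one outline and differ in two routines, `Recruit` and `Finish`. A call to `Recruit`$(\eta)$ either gives a quiet player a channel made of active arms, or fails. With high probability, it may fail only if
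$$|\mu(x,y)-\mu(x,0)|<\eta\quad\text{for all }(x,y)\in\mathcal A. \tag{1}$$

> **Algorithm 1: `mShare`**
>
> Start with no speakers and all arms active. Run phases $\eta=1,\frac12,\frac14,\dots$, ending with the first $\eta\le\epsilon/7$. In each phase:
>
> 1. Call `Recruit`$(\eta)$ until it fails. After each success, move the new speaker to $S$ and replace $A$ by $A\times\mathbb Z_K$. As soon as $|S|=\kappa+1$, return the output of `Finish`.
> 2. If $S\ne\emptyset$, pull $(x,0)$ for $\tilde O(\eta^{-2})$ rounds for each $x\in A$, so that the first speaker estimates its mean within $\eta$. That speaker broadcasts which estimates are within $3\eta$ of the largest. These $x$ form the new $A$.
>
> After the last phase, return the lexicographically first active arm.

**Lemma 4.** An optimal arm is always active. Active arms have gap at most $14\eta$ during phase $\eta$, and at most $7\eta$ at its end.

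*Proof.* The bound holds initially, and step 1 does not change $\mathcal A$. At step 2, (1) holds. If $S=\emptyset$, all gaps are below $2\eta$.

Otherwise let $(x^*,y^*)$ be an active optimal arm, with mean $\mu^*$. The estimate for $x^*$ is at least $\mu^*-2\eta$, and no estimate exceeds $\mu^*+\eta$. So $x^*$ survives. Every survivor $x$ has estimate at least $\mu^*-5\eta$, and hence $\mu(x,y)\ge\mu^*-7\eta$ for all $y$. ∎

Since $\eta>\epsilon/14$, Lemma 4 gives two accounting rules.

- A test of active arms at level $\eta/\alpha$ in phase $\eta$ costs $\tilde O(\alpha^2)$ units. If the pair is accepted, every later bit sent over it has the same cost.
- Suppose the first speaker's bits cost $\tilde O(1)$ units. Then step 2 costs $\tilde O(|A|)\le\tilde O(K^\kappa)$ units.

There are $O(\log n)$ phases and calls to `Recruit`. To obtain a $\kappa$-search, it is therefore enough to implement `Recruit` and `Finish` within the budget, with a first speaker whose bits cost $\tilde O(1)$ units.

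### 3.3 Noise That Does Not Cancel (Problems A and C)

We first record lower bounds that hold for every covariance. The proof is in Appendix D.

**Theorem 5.** For noise index $k$,
$$R^K_T=\Omega\big(\min\{T,\;K^M+\sqrt{K^kT}\}\big),\qquad R_T/T\ \ge\ r_T=\Omega\big(T^{-1/\max\{Md,\,kd+2\}}\big).$$

For $J\subseteq Q$, let $y_J$ be $y$ with the coordinates outside $J$ set to 0. The *$q$-th step* of $(x,y)$ is the $q$-pair formed by $(x,y_{\{i<q\}})$ and $(x,y_{\{i\le q\}})$. The differences of the means along these steps sum to $\mu(x,y)-\mu(x,0)$.

The next rate is the familiar one. We include it because the classification needs it for every non-cancelling covariance.

**Theorem 6.** If $k=M$, the bounds of Theorem 5 are tight up to logarithms. In particular, $R_T=\tilde\Theta\big(T^{\frac{Md+1}{Md+2}}\big)$.

*Proof.* Take $\kappa=M$, so that `Finish` is never called. Let `Recruit` test every step of every active arm at level $\eta/M$, stopping at the first acceptance. This costs $\tilde O(K^M)$ units. If all tests reject, then (1) holds. Apply Lemma 2. ∎

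## 4 Computing with the Rewards

Consider two players with opposite noises. Suppose $\mu$ equals a known $\epsilon$ at one arm $\mathbf a^*$ and is 0 elsewhere. The team pulls every arm once, and player $i$ computes
$$z_i=\frac1{2\epsilon}\sum_{\mathbf a}(a_1+a_2)X^i(\mathbf a).$$
Each $z_i$ is dominated by noise, but $z_1+z_2=a_1^*+a_2^*$. Up to rounding, $\mathbf a^*$ is therefore one of the $K$ arms $(z_1+o,\;z_2-o)$ modulo $K$. The team can search these $K$ arms in place of all $K^2$, although neither player knows which arms they are.

For a general $\mu$, the other means spoil this sum. We need nonlinear computation.

### 4.1 Shares and Boxes

A group $Q$ *holds* a number $z$ if each $i\in Q$ knows a moderate *share* $z_i$ and $\sum_i z_i-z$ is negligible. Linear combinations of moderately many held numbers, with moderate public coefficients, are held at no cost. A group of speakers *opens* a number that it holds by broadcasting its rounded shares.

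A *box of strength $\gamma$* for $Q$ is a subroutine in which each $i\in Q$ privately chooses a bit $b_i$, and after which $Q$ holds $\gamma\prod_i b_i$. The box is *calibrated* if $\gamma$ and $1/\gamma$ are moderate and the players know some $g$ with $|\gamma/g-1|\le1/8$.

The next three lemmas are proved in Appendix A.

**Lemma 7 (computing).** Suppose $Q$ has a calibrated box. Consider a Boolean circuit with $G$ gates, each of whose inputs is known to some member of $Q$. Suppose it outputs a moderate number $h$ with $O(\log n)$ digits. After $\tilde O(G)$ calls to the box, $Q$ holds $h$. Each member's share is the same public linear combination of its own outputs from the box.

Held numbers can be fed to the circuit, since each member can input the digits of its share.

**Lemma 8 (selecting).** Suppose $Q$ has boxes of unknown strengths $\gamma_1,\dots,\gamma_N$. Let $\gamma^*=\max_j|\gamma_j|$, and suppose $N$, $\gamma^*$ and $1/\gamma^*$ are moderate. There is a procedure that calls each box $\tilde O(1)$ times and, with probability at least $1/\mathrm{polylog}(n)$, achieves both of the following:

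- $Q$ holds an index $j$ with $|\gamma_j|\ge\gamma^*/4$;
- $Q$ has a calibrated box, each call to which calls every original box once.

The players do not learn whether this procedure has succeeded. All circuits have fixed size and word length, so a failed attempt still runs on schedule.

**Lemma 9 (locating).** Suppose the speakers hold $\gamma_1,\dots,\gamma_N$, and let $N$ and $1/\tau$ be moderate. By opening $O(\log n)$ numbers, with high probability the team does one of two things. Either it correctly concludes that all $|\gamma_j|\le\tau$, or it learns an index $j$ with $|\gamma_j|\ge\tau/(5N)$, together with $\gamma_j$ up to negligible error.

### 4.2 Cancelling Noise (Problem D)

Fix cancelling weights $w$ for the whole team. After a pull of $\mathbf a$, the team holds $\mu(\mathbf a)$ with shares $w_iX^i$. Boxes come from the mixed difference
$$\nu(x,y)=\sum_{J\subseteq Q}(-1)^{|Q\setminus J|}\mu(x,y_J).$$
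It vanishes when some $y_i=0$. Hence, for bits $b_i$,
$$\nu\big(x,(b_iy_i)_{i\in Q}\big)=\nu(x,y)\prod_{i\in Q}b_i. \tag{2}$$

Given signs $(\xi_x)_{x\in A}$, we define *box $y$* as follows. There is one round for each $x\in A$ and $J\subseteq Q$. In that round the speakers play $x$, each $i\in J$ plays $b_iy_i$, and the remaining players play 0. Every player sums $(-1)^{|Q\setminus J|}\xi_xw_iX^i$ over these rounds. The speakers broadcast their rounded sums, and one designated quiet player adds them to its own sum. By (2), this is a box for $Q$ of strength
$$\gamma_y=\sum_{x\in A}\xi_x\,\nu(x,y).$$

The quiet players use these boxes to build a short list of values of $y$. Each knows only its own coordinate of an entry. Let $m=|Q|$ and $\Lambda=C\log^3n$, where $C$ is a large constant.

> **Algorithm 2: `mShare-D`** (Algorithm 1 with $\kappa=M-1$)
>
> `Recruit`$(\eta)$:
> 1. Repeat the following $\tilde O(1)$ times. Draw uniform signs $\xi$ and select a box $y$ by Lemma 8. By Lemma 7, obtain shares $z_i$ of the integer $\sum_{i\in Q}y_i$. List the points $(\lfloor z_i\rfloor+o_i \bmod K)_{i\in Q}$ for all $o\in\mathbb Z_K^Q$ with $\sum_i o_i\in\{0,\dots,m\}$ modulo $K$.
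> 2. Also list every $y$ that has a zero coordinate.
> 3. For each listed $y$, each $q\in Q$ and each integer $\ell\ge0$ with $4^\ell\le\Lambda|A|$, draw $\lceil\Lambda4^{-\ell}|A|\rceil$ uniform points $x\in A$. For each, test the $q$-th step of $(x,y)$ at level $2^{-\ell}\eta$. Stop at the first acceptance, and fail if there is none.
>
> `Finish`: Use Lemma 9 to look for a box for the whole team. If one is found, use it to compute the best arm. Otherwise, run linear phased elimination in dimension at most $MK^{M-1}$.

Each new speaker's bits may cost $K$ times more than those of the previous speaker. Each new speaker also divides the number of boxes by $K$, so the total cost stays within the budget.

**Theorem 10.** In Problem D, `mShare-D` is an $(M-1)$-search. Hence
$$R_T=\tilde O\big(T^{\frac{Md}{Md+1}}\big),\qquad R_T^K=\tilde O\big(\min\{T,\,K^M+\sqrt{K^{M-1}T}\}\big),\qquad r_T=\tilde O\big(T^{-1/\max\{Md,\,(M-1)d+2\}}\big).$$
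If $k=M-1$, the last two bounds are tight up to logarithms. If in addition $d=1$, so is the first.

The proof and the details of `Finish` are in Appendix B.

### 4.3 Common Shock (Problem E)

Now any two players $i,j$ cancel, with weights $v_j/(v_j-v_i)$ and $v_i/(v_i-v_j)$. Write $\mathbf a^i$ for $\mathbf a$ with coordinate $i$ set to 0, and put
$$\nu_{ij}(\mathbf a)=\mu(\mathbf a)-\mu(\mathbf a^i)-\mu(\mathbf a^j)+\mu(\mathbf a^{ij}).$$
As in (2), four rounds give $\{i,j\}$ a box of strength $\nu_{ij}(\mathbf a)$. The other players stay at their coordinates of $\mathbf a$, and nothing is broadcast.

The rest of the team can *overhear* such a pair. Suppose the pair computes $h$ by Lemma 7, using one of these boxes or a signed sum of them. Its shares are $w_iY^i$ and $w_jY^j$, where $Y^\ell=\sum_tc_tX^\ell_t$ and the coefficients $c_t$ are public. Every player $\ell$ can form $Y^\ell$. Up to negligible error,
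$$Y^\ell=h+v_\ell\,\omega,\qquad\text{where }\omega=\sum_tc_t\zeta_t. \tag{3}$$
Thus every pair of players holds $h$. The computing pair also holds $\omega=(Y^i-Y^j)/(v_i-v_j)$.

**Lemma 11.** Suppose a pair has such a calibrated box and holds the index of a joint arm $\mathbf a$. After $\tilde O(1)$ calls, the team has a list of $2^MK$ joint arms that contains $\mathbf a$. Each player knows its own coordinate of every entry.

*Proof.* Let $p(v)=\sum_{t=0}^{M-1}p_tv^t$ be the polynomial with $p(v_\ell)=v_\ell^Ma_\ell$ for all $\ell$. Its coefficients are fixed linear functions of $\mathbf a$.

Put $\omega_{-1}=0$. For $t=0,\dots,M-1$, the pair computes $p_t-\omega_{t-1}$ by Lemma 7. By (3), player $\ell$ obtains $Y^\ell_t=p_t-\omega_{t-1}+v_\ell\omega_t$, and the pair holds the new noise $\omega_t$. There are only $M$ steps, so all numbers stay moderate and all errors stay negligible. Player $\ell$ now forms the telescoping sum
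$$z_\ell=v_\ell^{-M}\sum_{t=0}^{M-1}v_\ell^{\,t}\,Y^\ell_t=a_\ell+\omega_{M-1}.$$
The shift is common to all players. Allowing for the negligible errors, the integers $\lfloor z_\ell\rfloor-a_\ell$ take at most two consecutive values. List the arms $(\lfloor z_\ell\rfloor-o-e_\ell\bmod K)_\ell$ for $o\in\mathbb Z_K$ and $e\in\{0,1\}^M$. ∎

With $\kappa=1$, `Recruit` runs while there is at most one speaker, so $\mathcal A$ is a product set. Relabel the speaker's arms so that $\mathbf 0\in\mathcal A$. Let $a\mathbf e_q$ be the *axis arm* at which $q$ plays $a$ and all other players play 0.

> **Algorithm 3: `mShare-E`** (Algorithm 1 with $\kappa=1$)
>
> `Recruit`$(\eta)$:
> 1. For each quiet $i$ and each $j\ne i$, repeat the following $\tilde O(1)$ times. Apply Lemma 8 to the boxes $\nu_{ij}(\mathbf a)$, $\mathbf a\in\mathcal A$, and then apply Lemma 11. The speaker, if there is one, replaces any listed coordinate outside $A$ by 0. For each listed $\mathbf a$, record the $i$-pairs $(\mathbf a,\mathbf a^i)$ and $(\mathbf a^j,\mathbf a^{ij})$.
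> 2. Also record $(\mathbf 0,a\mathbf e_q)$ for all quiet $q$ and all $a$.
> 3. Test the recorded pairs at level $\eta/(16M^2)$. Stop at the first acceptance, and fail if there is none.
>
> `Finish`: Use Lemma 9 to look for a box for some pair. If one is found, that pair computes the best arm. Otherwise, open the means of the axis arms and maximize each coordinate separately.

**Theorem 12.** In Problem E, `mShare-E` is a $1$-search. Hence
$$R_T^K=\tilde\Theta\big(\min\{T,\,K^M+\sqrt{KT}\}\big),\qquad r_T=\tilde\Theta\big(T^{-1/\max\{Md,\,d+2\}}\big).$$

The proof is in Appendix C. When $(M-1)d\ge2$, the simple regret is $\tilde\Theta(T^{-1/(Md)})$. This is the rate of a central controller that observes $\mu$ without noise.

## 5 Conclusions

With hidden actions and private Gaussian rewards, a team can beat the exponent $\frac{Md+1}{Md+2}$ if and only if its noise cancels. For noise index $k\in\{1,M-1,M\}$, we determined the finite-armed regret and the Lipschitz simple regret up to logarithms.

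Three questions remain open. First, we do not know whether the term $\sqrt{K^kT}$ is attainable for $1<k<M-1$. Second, when $(M-k)d\ge2$, our bounds only place the Lipschitz regret exponent between $1-\frac1{Md}$ and $1-\frac1{Md+1}$. Third, we have not determined the rate for approximate cancellation. The proof of Theorem 10 tolerates a residual $\sum_iw_iZ^i$ of standard deviation $n^{-C}$, for a large constant $C$, because shares may have negligible error. By Theorem 6, any fixed positive residual restores the usual exponent.

## References

1. N. Alon, Y. Matias, M. Szegedy. The space complexity of approximating the frequency moments. *JCSS*, 1999.
2. J. Barrett, S. Pironio. Popescu–Rohrlich correlations as a unit of nonlocality. *Phys. Rev. Lett.*, 2005.
3. E. Boursier, V. Perchet. SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits. *NeurIPS*, 2019.
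4. G. Brassard, H. Buhrman, N. Linden, A. Méthot, A. Tapp, F. Unger. A limit on nonlocality in any world in which communication complexity is not trivial. arXiv:quant-ph/0508042.
5. W. Chang, M. Jafarnia-Jahromi, R. Jain. Online learning for cooperative multi-player multi-armed bandits. *CDC*, 2022.
6. W. Chang, A. Karthik. Multiplayer information asymmetric bandits in metric spaces. arXiv:2503.08004.
7. W. Chang, Y. Lu. Optimal cooperative multiplayer learning bandits with noisy rewards and no communication. arXiv:2311.06210.
8. L. Ducas, D. Micciancio. FHEW: Bootstrapping homomorphic encryption in less than a second. *EUROCRYPT*, 2015.
9. O. Goldreich. *Introduction to Property Testing*. Cambridge University Press, 2017.
10. J. Gardiner, O. Romero, B. Tivnan, N. Dal Fabbro, G. Pappas. Learning to coordinate via quantum entanglement in multi-agent reinforcement learning. arXiv:2602.08965.
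11. M. Gastpar, A. Lapidoth, Y. Steinberg, M. Wigger. Coding schemes and asymptotic capacity of the Gaussian broadcast and interference channels with feedback. arXiv:1003.6082.
12. J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.*, 1960.
13. R. Kleinberg. Nearly tight bounds for the continuum-armed bandit problem. *NeurIPS*, 2004.
14. R. Kleinberg, A. Slivkins, E. Upfal. Multi-armed bandits in metric spaces. *STOC*, 2008.
15. T. Lattimore, C. Szepesvári, G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.
16. L. Levin. One-way functions and pseudorandom generators. *Combinatorica*, 1987.
17. A. Pacchiano, P. Bartlett, M. Jordan. An instance-dependent analysis for the cooperative multi-player multi-armed bandit. arXiv:2111.04873.
18. R. Parada, C. Zhao, W. Chang. Coordinating the unknown Lipschitz constant in multiplayer bandits. arXiv:2608.10526.
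19. S. Popescu, D. Rohrlich. Quantum nonlocality as an axiom. *Found. Phys.*, 1994.
20. C. Shi, W. Xiong, C. Shen, J. Yang. Decentralized multi-player multi-armed bandits with no collision information. arXiv:2003.00162.
21. L. Valiant, V. Vazirani. NP is as easy as detecting unique solutions. *Theoret. Comput. Sci.*, 1986.
22. W. van Dam. Implausible consequences of superstrong nonlocality. arXiv:quant-ph/0501159.
23. L. Xu, J. Nguyen, W. Chang. The price of decentralization in top-$K$ arm identification. arXiv:2608.22120.
24. Y. Yao, S. Jafar. Can non-signaling assistance increase the degrees of freedom of a wireless network? arXiv:2503.08597.

## Appendix A: Important Lemmas

We use random signed sums, as in [1]. For independent uniform signs $\xi_j$,
$$\mathbb P\Big(\big|\textstyle\sum_j\xi_jc_j\big|\ge\max_j|c_j|\Big)\ge\frac12 . \tag{4}$$
To see this, condition on every sign except that of the largest term. We also use two elementary operations for a group $Q$ of size $m$.

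**Coarse reading.** Suppose $Q$ holds $z\in[-2,2]$. The integer $I=\sum_i\lfloor20mz_i\rfloor$ satisfies $|I/(20m)-z|\le1/10$, so $|I|\le42m$. Hence $I$ is determined by the residues $u_i=\lfloor20mz_i\rfloor\bmod100m$. We call $I/(20m)$ the coarse reading of $z$. It is a fixed function of private symbols from an alphabet of constant size.

**Lookup.** Suppose each $i\in Q$ knows a symbol $u_i$ from an alphabet of constant size, and $F$ is a public $\{0,1\}$-valued function. For each tuple $u'\in F^{-1}(1)$, call a box with $b_i=\mathbf 1[u_i=u'_i]$, and add the outputs. After these $O(1)$ calls, $Q$ holds $\gamma F(u)$. The players need no knowledge of the strength $\gamma$.

**Proof of Lemma 7.** Say that a bit $\beta$ is *encoded* if $Q$ holds a number within $1/8$ of $\beta$. To encode an input bit, its owner takes the share $\beta$ and the others take 0.

Consider a gate whose inputs are encoded. Their coarse readings determine them, so the output $\beta$ of the gate is a function of the players' residues. After a lookup, $Q$ holds $\gamma\beta$. Dividing by $g$ encodes $\beta$. The new shares are formed from $O(1)$ fresh outputs of the box, so neither their size nor their error grows from gate to gate. This refresh resembles gate bootstrapping [8].

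It remains to remove the factor $\gamma$ from the output. Call the box with all bits equal to 1, so that $Q$ holds $\gamma$, and feed the digits of these shares to the circuit. With $\tilde O(1)$ more gates, compute $O(\log n)$ bits $\beta_j^\pm$ such that $\sum_j2^j(\beta_j^+-\beta_j^-)$ equals $h/\gamma$ up to negligible error. Here $j$ may be negative, and every $2^j$ is moderate. The final lookups leave $Q$ holding each $\gamma\beta_j^\pm$. The same linear combination of these numbers is $h$, up to negligible error. ∎

**Proof of Lemma 8.** *Flagging.* Draw $g_0$ uniformly from the $O(\log n)$ powers of two that cover the known range of $\gamma^*$. With probability $\Omega(1/\log n)$, we have $\gamma^*\le g_0<2\gamma^*$. Assume this.

Call each box with all bits equal to 1, so that $Q$ holds every $\gamma_j/g_0\in[-1,1]$. Let $F_j=1$ if the coarse reading of $\gamma_j/g_0$ has absolute value at least $3/8$, and $F_j=0$ otherwise. A strongest box has $F_j=1$, and $F_j=1$ implies $|\gamma_j|\ge\gamma^*/4$. By a lookup that uses box $j$ itself, $Q$ holds $\gamma_jF_j$.

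*Isolating*, as in [21]. Draw $p$ uniformly from $\{2^{-1},\dots,2^{-\lceil\log_2N\rceil-2}\}$. Put each index in a public set $U$ independently with probability $p$. Let $f=\sum_jF_j\ge1$. With probability $\Omega(1/\log n)$, we have $pf\in[\frac14,\frac12]$. In that case $U$ contains exactly one flagged index $j^*$ with probability at least $pf(1-pf)\ge1/8$. Then $Q$ holds
$$\sum_{j\in U}\gamma_jF_j=\gamma_{j^*}\qquad\text{and}\qquad\sum_{j\in U}j\,\gamma_jF_j=j^*\gamma_{j^*}.$$

*Dividing.* Draw uniform signs $\xi_j$. Calling all the boxes on the same bits and taking the signed sum of the outputs gives a box of strength $\sum_j\xi_j\gamma_j$. By (4), its absolute value lies in $[\gamma^*,N\gamma^*]$ with probability at least $1/2$. Draw $g$ uniformly from the $O(\log n)$ numbers $\pm(9/8)^\ell$ that cover the known range. This calibrates the box with probability $\Omega(1/\log n)$. Finally, apply Lemma 7 to a circuit that divides $j^*\gamma_{j^*}$ by $\gamma_{j^*}$ and rounds to the nearest integer. ∎

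**Proof of Lemma 9.** Open $O(\log n)$ independent random signed sums of the $\gamma_j$. If all opened values are below $\tau/2$ in absolute value, conclude that every $|\gamma_j|\le\tau$. By (4), with high probability this conclusion is not drawn wrongly.

Otherwise take a sum whose opened value is at least $\tau/2$ in absolute value. Split its terms into two halves, open both partial sums, and keep the one that is larger in absolute value. After at most $\lceil\log_2N\rceil$ steps one term remains. Its absolute value is at least $\tau/(4N)$, less a negligible error. ∎

## Appendix B: Regret analysis for `mShare-D`

We show that `mShare-D` is an $(M-1)$-search. The rest of Theorem 10 then follows from Lemma 2 and Theorem 5.

**Correctness of `Recruit`.** Put $D(x,y)=\mu(x,y)-\mu(x,0)$, and let $\|\cdot\|$ be the Euclidean norm over $x\in A$. Since $Q\ne\emptyset$,
$$\nu(x,y)=\sum_{J\subseteq Q}(-1)^{|Q\setminus J|}D(x,y_J). \tag{5}$$
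Suppose (1) fails at $(x^\circ,y^\circ)$. We first claim that, with high probability, some listed $y$ satisfies
$$\|D(\cdot,y)\|=\Omega\big(\eta/\sqrt{\log n}\big).$$

Suppose first that $|\nu(x^\circ,y^\circ)|<\eta/2$. By (5), some proper subset $J$ has $|D(x^\circ,y^\circ_J)|\ge2^{-m-1}\eta$. The point $y^\circ_J$ is listed in step 2.

Now suppose that $|\nu(x^\circ,y^\circ)|\ge\eta/2$. By (4), each repetition of step 1 has $\max_y|\gamma_y|\ge\eta/2$ with probability at least $1/2$. Given the past, it therefore selects a $y$ with $|\gamma_y|\ge\eta/8$, and has a calibrated box, with probability at least $1/\mathrm{polylog}(n)$. With high probability some repetition does so. In that repetition, the integer $\sum_iy_i-\sum_i\lfloor z_i\rfloor$ lies in $\{0,\dots,m\}$, so $y$ is listed.

By Hoeffding's inequality, with high probability $|\gamma_y|\le O(\sqrt{\log n})\,\|\nu(\cdot,y)\|$ for all $y$ and all repetitions simultaneously. The selected $y$ thus has $\|\nu(\cdot,y)\|=\Omega(\eta/\sqrt{\log n})$. By (5) and the triangle inequality, the same bound holds for $\|D(\cdot,y_J)\|$ for some $J$. The point $y_J$ either equals $y$ or has a zero coordinate, so it is listed. This proves the claim.

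Fix a listed $y$ as in the claim, and write $D(\cdot,y)$ as the sum of its steps. For some $q$, the absolute differences $e(x)$ of the means across the $q$-th step satisfy $\sum_xe(x)^2\ge\eta^2/\psi$, where $1\le\psi=O(\log n)$. Let $\ell_0$ be the least integer with $4^{\ell_0}\ge2\psi|A|$. Then $4^{\ell_0}\le\Lambda|A|$. Following Levin's work-investment argument [9, 16], we show that some $\ell\in\{0,\dots,\ell_0\}$ has
$$\#\{x:e(x)\ge2^{-\ell}\eta\}\ \ge\ \frac{4^\ell}{8\psi\ell_0}. \tag{6}$$

If some $e(x)\ge\eta$, take $\ell=0$. Otherwise, the terms with $e(x)<2^{-\ell_0}\eta$ contribute at most $\eta^2/(2\psi)$ to the sum of squares. So one of the bands $[2^{-\ell}\eta,\,2^{1-\ell}\eta)$ with $1\le\ell\le\ell_0$ contributes at least $\eta^2/(2\psi\ell_0)$. This gives (6).

The draws in step 3 miss the set in (6) with probability at most $\exp(-\Lambda/(8\psi\ell_0))\le n^{-c}$. By Lemma 3, some test accepts.

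**Cost of `Recruit`.** Let $s=|S|=M-m$, so that $|A|\le K^s$. An accepted channel has $4^\ell\le\Lambda K^s$. It follows that a bit from the $j$-th speaker costs $\tilde O(K^{j-1})$ units. In particular, the first speaker's bits cost $\tilde O(1)$ units.

Step 1 makes $\tilde O(K^m)$ calls to the boxes $y$. Each call takes $O(K^s)$ rounds and $O(\log n)$ bits from each speaker. The total is $\tilde O(K^M)$ rounds and $\tilde O(K^{m+s-1})=\tilde O(K^{M-1})$ units.

The list has $\tilde O(K^{m-1})$ entries. The tests for one entry cost $\tilde O(|A|)$ units, so step 3 also costs $\tilde O(K^{M-1})$ units.

**The routine `Finish`.** All players are now speakers, and opening a number costs $\tilde O(K^{M-1})$ units. Let $N=K^M$, and let $\nu(\mathbf a)$ be the mixed difference in all $M$ coordinates. Pull every arm once, so that the team holds every $\mu(\mathbf a)$ and every $\nu(\mathbf a)$. Apply Lemma 9 to the numbers $\nu(\mathbf a)$ with $\tau=\epsilon/(100N)$.

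*Case 1: an arm $\mathbf a$ is found.* By (2), $2^M$ rounds implement a box of strength $\nu(\mathbf a)$ for the whole team, with no broadcasts. The opened value calibrates it. A circuit with $\tilde O(N)$ gates adds the rounded shares of each mean and outputs the index of the largest. Evaluate this circuit by Lemma 7, in $\tilde O(N)$ rounds, and open the index. The resulting arm has negligible gap.

*Case 2: $|\nu|\le\tau$ everywhere.* Let $\theta\in[0,1]^B$ be the vector of means of the arms that have a zero coordinate. Then $B\le\min\{N,MK^{M-1}\}$. The function $\lambda=\mu-\nu$ has the form $\lambda(\mathbf a)=\langle\theta,\phi(\mathbf a)\rangle$, where the vectors $\phi(\mathbf a)$ are known and $\|\phi(\mathbf a)\|_1\le2^M$.

We run phased elimination as in [15]. Start with the set $V$ of all arms. Use phases $\eta=1,\frac12,\dots$, ending with the first $\eta\le\epsilon/16$.

The Kiefer–Wolfowitz theorem [12] gives a distribution $\pi$ on $V$ with two properties. The matrix $H=\sum_{\mathbf b}\pi(\mathbf b)\phi(\mathbf b)\phi(\mathbf b)^\top$ is invertible on the span of $\phi(V)$, and $\phi(\mathbf a)^\top H^{-1}\phi(\mathbf a)\le B$ for all $\mathbf a\in V$. All players compute the same $\pi$. With $c_{\mathbf{ab}}=\phi(\mathbf a)^\top H^{-1}\phi(\mathbf b)$,
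$$\sum_{\mathbf b}\pi(\mathbf b)c_{\mathbf{ab}}\lambda(\mathbf b)=\lambda(\mathbf a),\qquad\sum_{\mathbf b}\pi(\mathbf b)c_{\mathbf{ab}}^2\le B .$$

Pull each $\mathbf b$ for $\lceil C\pi(\mathbf b)B\eta^{-2}\log n\rceil$ rounds. From its own averages $\hat\mu$, the first speaker forms $\hat\lambda(\mathbf a)=\sum_{\mathbf b}\pi(\mathbf b)c_{\mathbf{ab}}\hat\mu(\mathbf b)$. This estimate is Gaussian. Its bias is at most $\tau\sqrt B\le\eta/2$, and its variance is at most $\eta^2/(C\log n)$. So $|\hat\lambda-\lambda|\le\eta$ on $V$ with high probability.

The first speaker then broadcasts a vector $\theta'\in[0,1]^B$ with entries in $2^{-M}\eta\mathbb Z$ such that $|\langle\theta',\phi\rangle-\hat\lambda|\le2\eta$ on $V$. Such a vector exists, because the rounding of $\theta$ is one. It follows that $|\langle\theta',\phi\rangle-\mu|\le4\eta$ on $V$. All players keep the arms at which $\langle\theta',\phi\rangle$ is within $8\eta$ of its maximum on $V$. An optimal arm survives, and every survivor has gap at most $16\eta$.

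Each phase makes at most $N+\tilde O(B\eta^{-2})$ pulls of arms with gap at most $32\eta$. It also uses $\tilde O(B)$ bits from the first speaker. So it costs $N$ rounds and $\tilde O(K^{M-1})$ units. After the last phase, return the first arm of $V$. ∎

## Appendix C: Regret analysis for `mShare-E`

We show that `mShare-E` is a $1$-search. Theorem 12 then follows from Lemma 2 and Theorem 5.

Let $\Gamma$ be the maximum of $|\nu_{ij}(\mathbf a)|$ over $i\ne j$ and $\mathbf a\in\mathcal A$. The set $\mathcal A$ is closed under setting coordinates to 0. Setting a coordinate $j\neq q$ to 0 changes $\mu(\mathbf a)-\mu(\mathbf a^q)$ by at most $\Gamma$. Therefore, for all $\mathbf a\in\mathcal A$,
$$\big|[\mu(\mathbf a)-\mu(\mathbf a^q)]-[\mu(a_q\mathbf e_q)-\mu(\mathbf 0)]\big|\le M\Gamma. \tag{7}$$

**The routine `Recruit`.** Suppose (1) fails. Then $|\mu(\mathbf a)-\mu(\mathbf a^q)|\ge\eta/M$ for some active $\mathbf a$ and some quiet $q$.

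If $\Gamma\le\eta/(2M^2)$, then by (7) the means of the recorded pair $(\mathbf 0,a_q\mathbf e_q)$ differ by at least $\eta/(2M)$.

Otherwise take $i,j$ attaining $\Gamma$. There is at most one speaker and $\nu_{ij}=\nu_{ji}$, so we may assume that $i$ is quiet. By Lemmas 8 and 11, with high probability some repetition lists an active $\mathbf a$ with $|\nu_{ij}(\mathbf a)|\ge\eta/(8M^2)$. In one of its two recorded pairs, the means differ by at least $\eta/(16M^2)$.

In both cases some test accepts. The boxes take $\tilde O(K^M)$ rounds. There are $\tilde O(K)$ tests, each on active arms at level $\Omega(\eta)$, so the tests cost $\tilde O(K)$ units. A bit from either speaker costs $\tilde O(1)$ units.

**The routine `Finish`.** Pull every arm once. The two speakers cancel, so they hold every $\mu(\mathbf a)$ and every $\nu_{ij}(\mathbf a)$. Apply Lemma 9 to all the numbers $\nu_{ij}(\mathbf a)$, $\mathbf a\in\mathbb Z_K^M$, with $\tau=\epsilon/(4M^2)$.

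If a triple $(i,j,\mathbf a)$ is found, then $\{i,j\}$ has a calibrated four-round box. This pair also holds every mean. By Lemma 7, it computes the index of an arm of negligible gap in $\tilde O(K^M)$ rounds. By (3) the speakers hold this index, and they open it.

Otherwise (7) holds on the whole grid with $\tau$ in place of $\Gamma$. Setting the coordinates to 0 one at a time gives
$$\Big|\mu(\mathbf a)-\mu(\mathbf 0)-\sum_q[\mu(a_q\mathbf e_q)-\mu(\mathbf 0)]\Big|\le M^2\tau=\epsilon/4 .$$
The speakers open the means of the at most $MK$ axis arms, at a cost of $\tilde O(K)$ units. Maximizing each coordinate separately gives an arm whose gap is at most $\epsilon/2$ plus a negligible error. ∎

## Appendix D: Lower bounds

**Proof of Theorem 5.** The team can name the arm that it played in a public, uniformly random round. So the minimax regret is at least $T$ times the minimax simple regret, in both the finite and the Lipschitz problem.

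Take $P$ disjoint cells of arms. Let $\mu_0=0$. For $1\le j\le P$, let $\mu_j\ge0$ vanish outside cell $j$ and have maximum $h$. Let $\bar V$ be the average over $j$ of the total variation distance between the laws of the named cell under $\mu_j$ and under $\mu_0$. The simple regret, averaged over $j$, is at least $h(1-1/P-\bar V)$. We bound $\bar V$ in two ways.

*(a) A group that does not cancel.* Let $S$ be such a group, with $|S|=k$. The minimum $\sigma^2$ of $w^\top\Sigma_Sw$ subject to $\sum w_i=1$ is attained, and so it is positive. By homogeneity, $\Sigma_S-\sigma^2\mathbf 1\mathbf 1^\top$ is positive semidefinite.

Let the cells and the means depend only on the coordinates of $S$. The other players' actions then affect nothing. A single learner with $N(0,\sigma^2)$ noise can simulate all of $S$, by adding an independent $N(0,\Sigma_S-\sigma^2\mathbf 1\mathbf 1^\top)$ vector to its reward. Let $N_j$ be its number of pulls in cell $j$. The relative entropy between its histories under $\mu_0$ and $\mu_j$ is at most $h^2\,\mathbb E_0N_j/(2\sigma^2)$. The inequalities of Pinsker and Jensen give $\bar V\le\frac h{2\sigma}\sqrt{T/P}$. So the simple regret is at least $h/4$ whenever $P\ge2$ and $h\le\frac\sigma2\sqrt{P/T}$.

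*(b) Unvisited cells.* Now take cells in the full joint space. Couple the runs under $\mu_0$ and $\mu_j$ by using the same noise and randomness. They coincide unless cell $j$ is pulled, so $\bar V\le T/P$. The simple regret is at least $h/2$ whenever $P\ge4T$.

For the finite problem, use (a) with $P=K^k$ and $h=\min\{1,\frac\sigma2\sqrt{K^k/T}\}$. This gives regret $\Omega(\min\{T,\sqrt{K^kT}\})$. Then use (b) with $P=K^M$ and $h=1$, on the first $\min\{T,\lfloor K^M/4\rfloor\}$ rounds. This gives regret $\Omega(\min\{T,K^M\})$. The larger of the two bounds has the claimed order.

For the Lipschitz problem, use cubes of side $1/p$ as cells, with tent functions of height $h=\min\{1,L\}/(2p)$. In (a), take $P=p^{kd}$ and $p=\max\{2,\lceil(T/\sigma^2)^{1/(kd+2)}\rceil\}$. In (b), take $P=p^{Md}$ and $p=\lceil(4T)^{1/(Md)}\rceil$. These choices give $r_T=\Omega(T^{-1/(kd+2)})$ and $r_T=\Omega(T^{-1/(Md)})$, respectively. ∎
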